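# Limits of strengthened clique MIPs: odd cycles and the Lovász theta body

Claude

*Autonomous unpublished manuscript*

**Abstract** Naderi, Buchanan, and Walteros showed that branch-and-bound solves their conflict-Balas model for maximum clique in $O(1.62^d n)$ nodes, and in $O(2^g n)$ nodes under best-bound search, where $d$ is the degeneracy and $g$ is the clique-core gap. They asked what valid inequalities or the Lovász theta relaxation would guarantee. We study this question for trees that branch on variables. When each subproblem receives all odd-cycle inequalities, we find the exact answer: the smallest tree that proves optimality has worst-case size $\Theta(4^{d/6}n)$ and $\Theta(4^{g/5}n)$. With the theta relaxation, some graphs force $\Omega(9^{d/13}n)$ and $\Omega(9^{g/9}n)$ nodes, while trees with $O(1.27^d n)$ and $O(1.36^g n)$ nodes always exist. The hard instances are built from a 13-vertex Ramsey graph. They also raise the known lower bound for coloring-based branch-and-bound from $\Omega(1.148^n)$ to $\Omega(1.184^n)$. The lower bounds hold for every variable selection and node selection rule. The upper bounds are existence results and do not supply an efficient branching rule.

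**Keywords** branch-and-bound · clique · degeneracy · clique-core gap · odd-cycle inequality · Lovász theta · critical graph

## 1 Introduction

Let $G$ be a graph with $n$ vertices, clique number $\omega$, degeneracy $d$, and clique-core gap $g=d+1-\omega$. Order its vertices, let $S_v$ be the set of neighbors of $v$ that come after $v$, and let $H_v$ be the complement of $G[S_v]$. A clique with first vertex $v$ consists of $v$ and a stable set of $H_v$. So, any relaxation $K(\cdot)$ of the stable set polytope gives a model for maximum clique:

$$
\begin{aligned}
\max\quad & \sum_{u} x_u\\
(K\text{-Balas})\qquad & w^v\in y_v\,K(H_v) &&\forall v\\
& x_u=y_u+\sum_{v:\,u\in S_v} w^v_u &&\forall u\\
& \sum_v y_v\le 1\\
& w,x,y \text{ binary}.
\end{aligned}\tag{1}
$$

Under a degeneracy ordering, every $S_v$ has at most $d$ vertices. If $K$ is given by the edge inequalities, then (1) is the conflict-Balas model of Naderi, Buchanan, and Walteros [14]. They prove that branch-and-bound solves it in $O(\varphi^d n)$ nodes, where $\varphi\approx1.618$ is the golden ratio, and in $O(2^g n)$ nodes under best-bound search. They close by asking whether familiar valid inequalities, or the theta relaxation, yield nontrivial bounds on the number of nodes.

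We examine how far these two changes can lower the bases $\varphi$ and $2$ when the branching variables are chosen as well as possible. Table 1 gives the results.

*Table 1: Bases $b$ in the worst-case size, $b^d n$ or $b^g n$, of the smallest variable-branching tree for model (1) under a degeneracy ordering.*

| relaxation | lower bound in $d$ | upper bound in $d$ | lower bound in $g$ | upper bound in $g$ |
|---|---|---|---|---|
| odd cycles | $4^{1/6}\approx1.2599$ | $4^{1/6}$ | $4^{1/5}\approx1.3195$ | $4^{1/5}$ |
| theta | $9^{1/13}\approx1.1841$ | $1.27$ | $9^{1/9}\approx1.2765$ | $1.36$ |

**Contributions for Valid Inequalities.** Section 4 determines both bases for the odd-cycle inequalities. These inequalities describe the split closure of the edge relaxation [5]. The lower bound therefore covers any single round of split cuts generated within the subproblems. Most of the work lies in the matching upper bound, which uses the structure of $\alpha$-critical graphs.

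**Contributions for the Theta Relaxation.** Section 5 proves the second row of Table 1. The lower bound also applies to weaker bounding mechanisms, including graph coloring. There it improves the $\Omega(2^{n/5})$ bound of Lavnikevich [11] to $\Omega(9^{n/13})$. We do not close the gap between the lower and upper bounds for theta. Finally, we show that if the solver's choices are arbitrary, as in [14], then the undecomposed model can still visit $\Omega(\varphi^n)$ nodes under either relaxation.

Section 3 provides the reductions used for both rows, and Section 6 concludes.

## 2 Background and Literature Review

### 2.1 Graph terminology and relaxations

For a graph $F$, let $|F|$ be its number of vertices, $\alpha(F)$ its stability number, and $\tau(F)=|F|-\alpha(F)$ its vertex cover number. Define
$$s(F)=|F|-2\alpha(F).$$
We call $F$ a *Hall graph* if $|N(I)|\ge|I|$ for every stable set $I$. A Hall graph has no isolated vertices and satisfies $s(F)\ge0$. We write $x(U)=\sum_{u\in U}x_u$.

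We use two relaxations.

- The polytope $\mathrm{OC}(F)$ consists of the points $x\in[0,1]^{V(F)}$ with $x_u+x_v\le1$ for every edge $uv$ and $x(C)\le(|C|-1)/2$ for every odd cycle $C$.
- The theta body $\mathrm{TH}(F)$ [9, 12] consists of the points $x$ for which there are a unit vector $h$ and vectors $f_u$ such that $\langle f_u,f_u\rangle=\langle f_u,h\rangle=x_u$ for every vertex and $\langle f_u,f_v\rangle=0$ for every edge.

Both are compact and convex, and both satisfy $x(C)\le1$ for every triangle $C$. Like the edge relaxation, they have the following properties.

- **(P1)** $K(F)\subseteq[0,1]^{V(F)}$ contains the incidence vectors of stable sets and satisfies the edge inequalities.
- **(P2)** If $x\in K(F)$ and $F'$ is a subgraph of $F$, then the restriction of $x$ belongs to $K(F')$.
- **(P3)** Let $U_1,\dots,U_k$ be disjoint vertex sets with no edges between them. If $x$ vanishes outside their union and its restriction to each $U_i$ belongs to $K(F[U_i])$, then $x\in K(F)$.

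To see (P3) for OC, note that an odd cycle through a vertex of value zero is handled by the edge inequalities. For TH, rotate the representations of the pieces so that they share $h$, and give the other vertices the zero vector.

### 2.2 Branch-and-bound trees

Each internal node of a *tree* fixes one previously unfixed variable to zero in one child and to one in the other. Any of the variables $w,x,y$ may be chosen, whether or not it is fractional.

A tree is a *proof* if the relaxation at every leaf is infeasible or has value at most $\omega$. It is a *weak proof* if every leaf is infeasible or has value less than $\omega+1$. A completed run of branch-and-bound produces a weak proof, even if it starts with an optimal incumbent and rounds its bounds down. Our upper bounds construct proofs, and our lower bounds apply to weak proofs. Presolve, symmetry handling, general disjunctions, and cuts beyond $K$ are outside this framework.

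The *undecomposed model* is $\max\{x(V(G)):x\in K(\bar G),\ x\text{ binary}\}$. We use the same terminology for its trees.

### 2.3 Previous bounds

For the edge relaxation, Basu et al. [1] show that $k$ disjoint triangles require $2^k$ leaves. Dey et al. [6] bound the size of strong-branching trees in terms of the integrality gap. Neither example survives the addition of triangle inequalities when the instance consists of disjoint triangles.

For coloring bounds, Lavnikevich [11] obtains $\Omega(2^{n/5})$ nodes from joins of pentagons. This is the largest base for all branching rules that we know of. Our lower bounds follow [1, 11] in repeating a small graph, and they count leaves by a weighting argument in the style of Prover–Delayer games [2]. The Ramsey graph that we use is due to Greenwood and Gleason [8].

Our upper bounds use degree weights, as in measure and conquer [7]. They also track $s(F)$, which is twice the integrality gap of the edge relaxation on a Hall graph. Harris and Narayanaswamy [10] track this gap in their $O^*(1.25284^k)$ algorithm for vertex cover. With the decomposition of [17], their algorithm solves maximum clique in time $1.25284^g n^{O(1)}$. Both lower bounds in $g$ in Table 1 have a larger base.

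### 2.4 Critical graphs

A graph is *critical* (that is, $\alpha$-critical) if deleting any edge increases its stability number. Every graph has a critical spanning subgraph with the same stability number. Sewell and Trotter [15] used such subgraphs to study covers by edges and odd cycles. We need the following theorem.

**Proposition 1 (Surányi [16]; see also [13, Ch. 12])** *Let $F$ be a critical graph without isolated vertices. If $I$ is stable and $v\in I$, then*
$$\deg(v)\le|N(I)|-|I|+1.$$

In particular, such an $F$ is a Hall graph. For each edge $e$ of a critical graph, fix a set $X_e$ of $\alpha(F)+1$ vertices that spans only the edge $e$.

**Lemma 1** *Let $F$ be connected and critical with $|F|\ge3$. Then $F$ has minimum degree at least two. For every vertex $v$, the graphs $F-v$ and $F-N[v]$ are Hall graphs with stability numbers $\alpha(F)$ and $\alpha(F)-1$. Consequently,*
$$s(F-v)=s(F)-1,\qquad s(F-N[v])=s(F)-\deg(v)+1.$$

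*Proof* Suppose that $u$ has a single neighbor $u'$, and let $u'z$ be another edge. Replacing $u'$ by $u$ in $X_{u'z}$ gives a stable set of size $\alpha(F)+1$, which is impossible.

For any edge $vz$, the sets $X_{vz}-v$ and $X_{vz}-z$ are maximum stable sets. The first avoids $v$ and the second contains it. This gives the two stability numbers.

By Proposition 1, every nonempty stable set $I$ has $|N(I)|\ge|I|+1$, so $F-v$ is Hall. If $I$ is stable in $F-N[v]$, then Proposition 1 applied to $I\cup\{v\}$ shows that $I$ has at least $|I|$ neighbors outside $N[v]$. □

We will also use two classical facts. By Brooks' theorem [3], a connected graph of maximum degree at most $\Delta$, where $\Delta\ge3$, satisfies $|F|\le\Delta\,\alpha(F)$ unless it is $K_{\Delta+1}$. Also, a triangle-free graph on six vertices has a stable set of size three, and one on nine vertices has a stable set of size four [8].

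## 3 Reductions to Stable Set Problems

Throughout this section, $K$ is a compact convex relaxation satisfying (P1)–(P3).

### 3.1 Upper bounds

Let $T_K(F)$ be the fewest leaves in a tree over $K(F)$ whose leaves are all infeasible or have value at most $\alpha(F)$. Branching on $x_v$ and using (P1) and (P2) gives
$$T_K(F)\le T_K(F-v)+T_K(F-N[v]).\tag{2}$$
Suppose that $F_1,\dots,F_k$ are vertex-disjoint subgraphs that cover $V(F)$ and satisfy $\sum_i\alpha(F_i)=\alpha(F)$. Attaching their trees one below another gives
$$T_K(F)\le\prod_i T_K(F_i).\tag{3}$$
Hence, in an inductive proof that $T_K(F)\le\mu^{\tau(F)}$ or $T_K(F)\le\nu^{|F|}$, we may assume that $F$ is connected and critical with at least two vertices.

**Lemma 2** *Let $\mu,\nu\ge1$, and suppose that $T_K(F)\le\min\{\mu^{\tau(F)},\nu^{|F|}\}$ for every graph $F$. Then, under a degeneracy ordering, model (1) has a proof with at most $1+n\min\{\mu^g,\nu^d\}$ leaves.*

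*Proof* Branch on the $y$ variables in turn, always continuing in the zero child. The last zero child has value zero. In the child with $y_v=1$, it remains to prove $w^v(S_v)\le\omega-1$.

This is immediate if $|S_v|\le\omega-1$. Otherwise, since $\alpha(H_v)\le\omega-1$, we can delete edges from $H_v$ until its stability number is exactly $\omega-1$. The resulting graph $F$ has $|F|\le d$ and $\tau(F)\le d-\omega+1=g$. By (P2), an optimal tree for $F$ completes the proof at this child. □

The next lemma lets us pass to critical graphs without creating isolated vertices, so that $s$ is preserved.

**Lemma 3** *Every Hall graph $F$ has a critical spanning subgraph with the same stability number and no isolated vertices.*

*Proof* Among the critical spanning subgraphs with stability number $\alpha(F)$, choose $F'$ with the most $K_2$ components. Let $M$ be the matching formed by these components, $Z$ the set of isolated vertices, and $U$ the set of remaining vertices. Suppose that $Z\ne\emptyset$.

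A maximum stable set $J$ of $F$ is also maximum in $F'$. So, $I=J\setminus U$ consists of $Z$ and one end of each edge of $M$. By Hall's theorem, $F$ has a matching from $I$ into $N_F(I)$ that covers $I$. Thus $M$ has an augmenting path in the bipartite graph between $I$ and $N_F(I)$. This path starts at some $z\in Z$ and ends at a vertex $u\in N_F(I)$ not covered by $M$. Necessarily, $u\in U$.

Let $M'$ be the augmented matching. Consider the spanning subgraph formed by $M'$, the graph $F'[U]-u$, and the isolated vertices $Z-z$. Its stability number is at most
$$(|M|+1)+\alpha(F'[U])+(|Z|-1)=\alpha(F),$$
and so equals $\alpha(F)$. Delete edges from $F'[U]-u$ until it is critical, keeping its stability number. The result has more $K_2$ components than $F'$, a contradiction. □

### 3.2 Lower bounds

Fix a small graph $R$. A *state* $\sigma=(Z,O)$ fixes the vertices in $Z$ to zero and those in $O$ to one. The state is *live* if some maximum stable set of $R$ agrees with it. It is *open* if some point of $K(R)$ agrees with it and has value greater than $\alpha(R)$.

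Consider the trees that start at $\sigma$ and have no leaf that is both live and open. Let $L(\sigma)$ be the fewest live leaves in such a tree, and put $L_K(R)=L(\emptyset,\emptyset)$. Then:

- $L(\sigma)=0$ if $\sigma$ is not live;
- $1\le L(\sigma)\le2^{|R|}$ if $\sigma$ is live;
- $L(\sigma)=1$ if $\sigma$ is live and not open.

For each unfixed vertex $u$, the two children obtained by fixing $u$ satisfy
$$L(\sigma)\le L(\sigma,x_u=0)+L(\sigma,x_u=1).\tag{4}$$
If $\sigma$ is live and open, then equality holds for some $u$, which we call a *best vertex*.

**Lemma 4** *Let $R$ be a fixed vertex-transitive graph with $r$ vertices and stability number $a$, and suppose that $L=L_K(R)>1$.*

*(i) For all $k\ge1$ and $N\ge2k$, there is a graph with*
$$n=rN,\qquad d=rk+O(1),\qquad g=(r-a)k+O(1)$$
*on which every weak proof for model (1), under any vertex ordering, has $\Omega(L^k n)$ leaves.*

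*(ii) On the complement of $k$ disjoint copies of $R$, every weak proof for the undecomposed model has $\Omega(L^k)$ leaves.*

*The hidden constants depend only on $R$ and $K$.*

*Proof* Take blocks $B_1,\dots,B_N$, each inducing $\bar R$, and join $B_i$ completely to $B_j$ whenever $0<|i-j|\le k$. A *window* consists of $k+1$ consecutive blocks. Every clique lies in a window, so $\omega=(k+1)a$.

Let $\delta$ be the degree of $\bar R$. Each window induces a regular graph of degree $rk+\delta$. Ordering the blocks from left to right gives each vertex at most this many later neighbors. Hence $d=rk+\delta$, and the formula for $g$ follows.

There are finitely many states, so there is an $\varepsilon>0$ such that every open state admits a point of value at least $a+\varepsilon$. Put $c=\lceil1/\varepsilon\rceil$. We may assume that $k>c$. For $k\le c$, the claim follows from the marker argument below with a modification given at the end of the proof.

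Fix a weak proof and a window. Let $v$ be the first vertex of the window in the given ordering. Choose a maximum stable set $J$ of the copy of $R$ in the block of $v$, with $v\in J$. The set $S_v$ contains $J-v$ and the other $k$ blocks of the window. Call the leftmost $c$ of these blocks *markers*, and call the rest *ordinary*.

We descend the tree while keeping a state for each of these $k$ blocks. A branching on $x_u$ or $w^v_u$, with $u$ in one of them, is a *query* of $u$. We use the following rules.

1. A repeated query receives its previous answer.
2. At a new query in an ordinary block, we enter both children.
3. The first query in a marker receives the answer one. Later queries in that marker are answered according to a fixed maximum stable set containing the first queried vertex.
4. Every other variable receives the value that it has when $y_v=1$, the set $J$ is selected in the block of $v$, and nothing is selected outside the window.

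Give each node that we reach the weight $\prod L(\sigma)$, where the product runs over the states of the ordinary blocks. The root has weight $L^{k-c}$. By (4), the weights of the leaves that we reach sum to at least $L^{k-c}$.

Consider such a leaf with positive weight. All $k$ states are live. Set $y_v=1$ and select $J$. In each of the $k$ blocks, choose a point of $K(R)$ that agrees with its state and has value $a$, or value at least $a+\varepsilon$ if the state is open. By (P3), this gives a feasible point at the leaf. Its value must be less than $\omega+1$, so fewer than $c$ blocks are open.

This has two consequences. First, the leaf has weight at most $2^{rc}$. Second, some marker has been queried, because the initial state is open when $L>1$. Thus the window accounts for at least $L^{k-c}2^{-rc}$ leaves, each with a variable fixed to one in a marker.

At any such leaf, consider the leftmost block containing a vertex $u$ for which $x_u$ or some $w^{v'}_u$ is fixed to one. This block is among the first $c+1$ blocks of the window. Hence a leaf is counted for at most $c+1$ windows. There are $N-k\ge n/(2r)$ windows, so the tree has $\Omega(L^k n)$ leaves.

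For the finitely many values $k\le c$, only $\Omega(n)$ leaves are required. In this case we use instead the graph constructed with $c+1$ in place of $k$, adding blocks only if $N<2c+2$, where the claim is trivial and no change is needed. This changes $d$ and $g$ by $O(1)$, and proves (i).

For (ii), use the same descent with all $k$ blocks ordinary. The root has weight $L^k$, and each leaf has weight at most $2^{rc}$. □

For example, the edge relaxation has $L_K(K_3)=2$. The triangles of [1] therefore force $\Omega(2^{g/2}n)$ nodes in the original conflict-Balas model. Both upper bounds in $g$ in Table 1 have a base below $\sqrt2$, so both strengthenings reduce the worst-case size of the smallest tree.

## 4 Worst-Case Analysis for Odd-Cycle Inequalities

In this section, $K=\mathrm{OC}$ and $T=T_{\mathrm{OC}}$. Graphs of maximum degree at most two have $T=1$.

### 4.1 Threads in critical graphs

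A *branch vertex* is a vertex of degree at least three. A *thread* is a path whose ends are branch vertices and whose interior vertices have degree two. A single edge between branch vertices counts as a thread. A *closed thread* is a cycle with exactly one branch vertex.

**Lemma 5** *A connected critical graph has no closed thread and no two threads with the same ends.*

*Proof* Otherwise, there is a cycle $C$ containing a branch vertex $v$ and at most one other branch vertex $v'$.

First suppose that $C$ consists of two threads, each with an even number of interior vertices. Then $C$ is even, and $v$ and $v'$ lie in different color classes of $C$. The class $I$ containing $v$ is stable in $F$, and
$$|N(I)|\le|I|+\deg(v)-2.$$
This contradicts Proposition 1.

In every other case, the degree-two vertices of $C$ contain a stable set $J$ of size $\lfloor|C|/2\rfloor$. Indeed, a path with $p$ vertices has a stable set of size $\lceil p/2\rceil$. Let $e$ be an edge at $v$ that is not an edge of $C$. The set $X_e$ contains at most $\lfloor|C|/2\rfloor$ vertices of $C$. Replace them by $J$. This removes $v$ and creates no edge, giving a stable set of size at least $\alpha(F)+1$, a contradiction. □

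### 4.2 A weighted bound

Let $\gamma=2^{1/5}$, and define the degree weights
$$c_0=c_1=c_2=1,\qquad c_3=\gamma^{3/4},\qquad c_4=(3/\gamma^3)^{1/5},\qquad c_j=\gamma\quad(j\ge5).$$
They are nondecreasing, since $c_3\approx1.1096$, $c_4\approx1.1463$, and $\gamma\approx1.1487$. Put
$$\Phi(F)=\gamma^{s(F)}\prod_{u\in V(F)}c_{\deg(u)}.$$
The weights are chosen so that $\Phi(K_t)=t-2$ for $t=4,5,6$.

**Proposition 2** *Every Hall graph $F$ satisfies $T(F)\le\Phi(F)$.*

*Proof* We induct on the number of vertices plus edges. The function $\Phi$ is multiplicative over components, and it does not increase when edges are deleted without changing $\alpha$. By Lemma 3 and (3), we may assume that $F$ is connected and critical. Let $\Delta$ be its maximum degree. If $\Delta\le2$, then $T(F)=1\le\Phi(F)$, so suppose that $\Delta\ge3$.

Let $v$ have degree $\Delta$. By Lemmas 1 and 5, its $\Delta$ threads end at distinct branch vertices $b_1,\dots,b_\Delta$, all different from $v$.

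To *peel* a Hall graph is to delete a vertex $u$ of degree one together with its neighbor. Peeling preserves $s$. It preserves the Hall property, as one sees by adding $u$ to a stable set of the smaller graph. By (3), the value of $T$ before peeling is at most its value afterward.

Both $F-v$ and $F-N[v]$ are Hall by Lemma 1. Peel each of them along the threads of $v$, starting from the ends nearest $v$. If the thread to $b_i$ has an odd number of interior vertices, then $b_i$ is deleted from $F-v$. If the number is even, then $b_i$ is deleted from $F-N[v]$, or was already absent. These operations do not interfere with one another, because the threads share only $v$.

Continue peeling until no vertex of degree one remains, and call the resulting graphs $F_0$ and $F_1$. By (2) and induction,
$$T(F)\le T(F_0)+T(F_1)\le\Phi(F_0)+\Phi(F_1).$$
Each $F_t$ is an induced subgraph of $F$ with no vertex of degree less than two. This implies the following property:

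> $(*)$ If one end of a thread of $F$ is absent from $F_t$, then the other end is absent or has smaller degree than in $F$.

Let $\rho_t(u)\le1$ be the weight of $u$ in $F_t$ divided by its weight in $F$, where an absent vertex has weight one. By Lemma 1, it suffices to show that
$$\Lambda:=\gamma^{-1}\prod_u\rho_0(u)+\gamma^{1-\Delta}\prod_u\rho_1(u)\le1.\tag{5}$$

*Case 1: $\Delta\ge4$.* We keep only the factors of $v$ and the $b_i$. Both factors of $v$ equal $1/c_\Delta$.

Suppose that $b_i$ has degree $j$. It is absent from one of $F_0,F_1$. By $(*)$, it is absent from the other or has smaller degree there. Thus one of its factors is $1/c_j$, and the other is at most $c_{j-1}/c_j$.

The inequality of arithmetic and geometric means gives
$$\prod_i\rho_t(b_i)\le\frac1\Delta\sum_i\rho_t(b_i)^\Delta.$$
Since $\gamma^{-1}\ge\gamma^{1-\Delta}$ and $c_{j-1}\ge1$, we obtain $\Lambda\le\max_{3\le j\le\Delta}\eta(\Delta,j)$, where
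$$\eta(\Delta,j)=\frac{\gamma^{-1}(c_{j-1}/c_j)^\Delta+\gamma^{1-\Delta}c_j^{-\Delta}}{c_\Delta}.$$
This expression is nonincreasing in $\Delta$. So, four calculations suffice:
$$
\begin{aligned}
\eta(4,3)&=(\gamma^{-4}+\gamma^{-6})/c_4<0.89,\\
\eta(4,4)&=(\gamma^{2}+\gamma^{-3})\,\gamma^3/3=1,\\
\eta(5,5)&=(3\gamma^{-4}+\gamma^{-4})/\gamma^6=1,\\
\eta(6,j)&=\gamma^{-2}+\gamma^{-12}<0.95\qquad(j\ge6).
\end{aligned}
$$

*Case 2: $\Delta=3$.* Replace every thread by an edge. By Lemma 5, this gives a connected simple cubic graph $F^*$.

Suppose that $F^*=K_4$. Then $F_0$ and $F_1$ have maximum degree at most two, so $T(F)\le2$. Also, $s(F)=s(F_1)+2\ge2$. Hence $\Phi(F)\ge\gamma^2c_3^4=2$, as required.

Otherwise, choose $v$ to lie in at most one triangle of $F^*$. Such a vertex exists. Indeed, two triangles through a common vertex share an edge, and their two remaining vertices are nonadjacent. Each of those two vertices lies in only one triangle.

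At least four edges of $F^*$ now leave $\{v,b_1,b_2,b_3\}$, so they reach two distinct vertices $z,z'$. Each of $v,b_1,b_2,b_3$ contributes $1/c_3$ to both products in (5). By $(*)$, each of $z,z'$ contributes $1/c_3$ to at least one product. Since $c_3^4=\gamma^3$,
$$\Lambda\le\max_{i\in\{0,1,2\}}\left(\gamma^{-4}c_3^{-i}+\gamma^{-5}c_3^{\,i-2}\right)<0.99.\qquad\square$$

### 4.3 The exact bases

**Theorem 1** *Let $K=\mathrm{OC}$.*

*(i) For every graph, model (1) under a degeneracy ordering has a proof with $O(\min\{4^{d/6},4^{g/5}\}\,n)$ nodes.*

*(ii) There are graphs with arbitrarily large $d$ and $g$, and with $n$ arbitrarily large compared to both, on which every weak proof has $\Omega(4^{d/6}n)$ and $\Omega(4^{g/5}n)$ nodes under any vertex ordering.*

*For the undecomposed model, the smallest proof has worst-case size $\Theta(4^{n/6})$.*

*Proof* A connected critical graph $F$ with at least two vertices is Hall. Proposition 2 gives
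$$T(F)\le\gamma^{s(F)+|F|}=4^{\tau(F)/5}.$$
By (3), this bound holds for all graphs.

Next, we show that $T(F)\le4^{|F|/6}$ by induction. If some vertex has degree at least six, use (2) and $4^{-1/6}+4^{-7/6}<1$. Otherwise, greedy coloring gives $\alpha(F)\ge|F|/6$, so $\tau(F)/5\le|F|/6$. Lemma 2 now proves (i).

For the lower bounds, take $R=K_6$. A state with no ones and at most two zeros is live. It is also open, since its four or more unfixed vertices can all take the value $1/3$. Branch on a best vertex three times, each time following the zero child. The three one-children and the final zero child are all live. Hence $L_{\mathrm{OC}}(K_6)\ge4$. Apply Lemma 4 with $r=6$ and $a=1$, which proves (ii) and the last statement. □

## 5 Worst-Case Analysis for the Theta Relaxation

### 5.1 A lower bound from a Ramsey graph

Let $R_{13}$ have vertex set $\mathbb Z_{13}$, with two vertices adjacent when their difference is $\pm1$ or $\pm5$. This graph is 4-regular and triangle-free, and $\alpha(R_{13})=4$ [8]. The maps $u\mapsto\lambda u+t$ with $\lambda\in\{\pm1,\pm5\}$ are automorphisms.

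The nonneighbors of $0$ induce the 4-cycle $(2,3,11,10)$ together with the paths $(2,7,6,11)$ and $(3,4,9,10)$. Multiplication by $5$ permutes them in two orbits, $\{2,3,10,11\}$ and $\{4,6,7,9\}$.

A *witness* is a set of seven vertices that induces a pentagon and two isolated vertices. One witness is
$$X=\{2,3,4,9,10\}\cup\{0,6\}.$$

**Lemma 6** *The graph $R_{13}$ has the following properties.*

*(a) If $z,u$ are distinct and nonadjacent, then some stable 4-set contains both. Also, some witness avoids $u$ and has $z$ as an isolated vertex.*

*(b) If $I$ is a stable 4-set and $z\in I$, then some stable 4-set meets $I$ exactly in $z$.*

*(c) Every set of at most four vertices that spans at most one edge is disjoint from some witness.*

*Proof* For (a), take $z=0$. The stable set $\{0,2,6,9\}$ meets both orbits of nonneighbors. The witness $X$ avoids $7$ and $11$, one vertex from each orbit.

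For (b), again take $z=0$. The set $I$ contains at most one vertex from each of the edges $\{6,7\}$ and $\{4,9\}$. It therefore meets the 4-cycle, and by symmetry we may assume that $2\in I$. Then
$$I=\{0,2,p,q\},\qquad p\in\{4,9\},\quad q\in\{6,11\}.\tag{6}$$
Use $\{0,3,7,9\}$ if $p=4$, and $\{0,4,7,10\}$ if $p=9$.

For (c), the complement of $X$ is $Y=\{1,5,7,8,11,12\}$. Two of its images under automorphisms are
$$Y'=Y-7=\{0,1,4,5,7,11\},\qquad Y''=8Y'=\{0,1,4,6,8,10\}.$$
It suffices to map each set in question into $Y$, $Y'$, or $Y''$.

Of the four stable sets in (6), the set $\{0,2,6,9\}$ is a translate of $\{1,5,8,12\}\subseteq Y$. The other three are translates of $\{4,6,8,10\}\subseteq Y''$.

If a 4-set spans exactly one edge, we may take that edge to be $\{0,1\}$. The common nonneighbors of $0$ and $1$ induce the path $(4,3,11,10)$ and the isolated vertex $7$. Up to the reflection $u\mapsto1-u$, the other two vertices of the set are
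$$\{7,11\},\quad\{4,7\},\quad\{4,11\},\quad\text{or}\quad\{4,10\}.$$
The first three choices give subsets of $Y'$, and the last gives a subset of $Y''$.

Finally, every smaller set extends to a 4-set spanning at most one edge. If it has an edge, this follows from the description just given. If it is stable, first extend it to a stable triple using (a). Twelve edges leave this triple and end among ten vertices, so one of those vertices has at most one neighbor in the triple. □

**Proposition 3** $L_{\mathrm{TH}}(R_{13})\ge9$.

*Proof* Say that a state $(Z,O)$ *admits* a witness if the witness avoids $Z$ and every vertex of $O$ is one of its two isolated vertices. Such a state is live. It is also open: the maximum over the theta body of a pentagon is $\sqrt5$ [12], so (P3) gives a point of value $2+\sqrt5>4$.

**Claim 1** *If $\sigma$ admits a witness, then $L(\sigma)\ge2$.*

*Proof of Claim* Induct on the number of unfixed vertices, and branch on a best vertex. If this vertex is on the pentagon, then both children are live. Otherwise, one child admits the same witness. ■

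**Claim 2** *Let $\sigma=(Z,\{z\})$, and suppose that exactly $m\le2$ vertices of $Z$ are nonadjacent to $z$. Then $L(\sigma)\ge3-m$.*

*Proof of Claim* If $m=2$, then six nonneighbors of $z$ remain unfixed. They contain a stable triple, so $\sigma$ is live.

If $m\le1$, then $\sigma$ admits a witness by Lemma 6(a), because a witness in which $z$ is isolated avoids $N(z)$. This settles $m=1$.

For $m=0$, induct on the number of unfixed vertices and branch on a best vertex $u$. If $u\in N(z)$, then the zero child again has $m=0$. Otherwise, the zero child has $m=1$, and the one-child is live by Lemma 6(a). ■

Starting at the root, branch on best vertices $z_1,z_2,z_3$, each time following the zero child. This is possible because the states with at most two zeros and no ones admit witnesses by Lemma 6(c). Let $\sigma=(\{z_1,z_2,z_3\},\emptyset)$, and let $e\le2$ be the number of edges among these three vertices.

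Apply Claim 2 to the three one-children. Their values of $m$ sum to $3-e$, the number of nonadjacent pairs. Therefore,
$$L_{\mathrm{TH}}(R_{13})\ge9-(3-e)+L(\sigma)=6+e+L(\sigma).$$
It remains to show that $L(\sigma)\ge3-e$.

*Case 1: $e=2$.* The ten unfixed vertices contain a stable 4-set, so $L(\sigma)\ge1$.

*Case 2: $e=1$.* Lemma 6(c) and Claim 1 give $L(\sigma)\ge2$.

*Case 3: $e=0$.* The state $\sigma$ admits a witness, so it has a best vertex $z_4$.

Suppose that $z_4$ has at least two neighbors among $z_1,z_2,z_3$. Then the one-child has $L\ge2$ by Claim 2. The zero child is live because nine vertices remain unfixed.

Otherwise, $\{z_1,z_2,z_3,z_4\}$ spans at most one edge. The zero child has $L\ge2$ by Lemma 6(c) and Claim 1. The one-child is live by Claim 2 if there is one edge, and by Lemma 6(b) if there is none.

In both situations, $L(\sigma)\ge3$. □

**Theorem 2** *Let $K=\mathrm{TH}$. There are graphs with arbitrarily large $d$ and $g$, and with $n$ arbitrarily large compared to both, on which every weak proof for model (1) has $\Omega(9^{d/13}n)$ and $\Omega(9^{g/9}n)$ nodes under any vertex ordering. On the complement of $n/13$ disjoint copies of $R_{13}$, every weak proof for the undecomposed model has $\Omega(9^{n/13})$ nodes.*

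*Proof* Combine Proposition 3 with Lemma 4, using $r=13$ and $a=4$. □

**Corollary 1** *Consider a maximum clique algorithm that branches by including or excluding a vertex. Suppose that it discards a subproblem only when the size of the current clique, plus a coloring bound on the remaining candidates, does not exceed the incumbent. Then it visits $\Omega(9^{n/13})$ nodes in the worst case, even if it uses optimal colorings and starts with a maximum clique.*

*Proof* The theta bound on the candidates is at most their chromatic number [9]. So, the algorithm's tree is a proof for the undecomposed theta model. □

### 5.2 An upper bound

**Theorem 3** *Suppose that $K$ satisfies (P1)–(P3) and the triangle inequalities; in particular, $K$ may be $\mathrm{TH}$. Then, under a degeneracy ordering, model (1) has a proof with $O(\min\{1.27^d,1.36^g\}\,n)$ nodes.*

*Proof* Write $T=T_K$. Paths and triangles have $T=1$. By (2), cycles have $T\le2$, and $T(K_t)\le t-2$ for $t\ge3$. Use the following constants.

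| $\Delta$ | 3 | 4 | 5 |
|---|---|---|---|
| $A_\Delta$ | 1.57 | 1.405 | 1.31 |
| $B_\Delta$ | 1.13 | 1.263 | 1.453 |

Direct calculation gives
$$A_\Delta B_\Delta^2\ge2,\qquad A_\Delta^{t-2}B_\Delta\ge t-2\quad(3\le t\le\Delta+1),\tag{7}$$
$$A_\Delta^{-1}+A_\Delta^{1-\Delta}B_\Delta^{-1}\le1,\tag{8}$$
$$A_\Delta\le A_{\Delta-1},\qquad A_\Delta^{\Delta-3}B_\Delta\ge A_{\Delta-1}^{\Delta-3}B_{\Delta-1}\quad(\Delta=4,5).\tag{9}$$
We claim that every Hall graph of maximum degree at most $\Delta\in\{3,4,5\}$ satisfies
$$T(F)\le A_\Delta^{s(F)}B_\Delta^{\alpha(F)}.\tag{10}$$

Induct first on $\Delta$ and then on the number of vertices plus edges. By Lemma 3 and (3), assume that $F$ is connected and critical. The graph $K_2$ is immediate, and the other complete graphs and the odd cycles are covered by (7). If $F$ has a vertex of degree $\Delta$, apply (2), Lemma 1, and (8).

In the remaining case, $F$ is not complete and its maximum degree lies between $3$ and $\Delta-1$. Brooks' theorem gives $s(F)\le(\Delta-3)\alpha(F)$. By (9), the bound (10) for $\Delta-1$ then implies the bound for $\Delta$. This proves the claim.

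We now show by induction that $T(F)\le1.36^{\tau(F)}$. Assume that $F$ is connected and critical with at least two vertices.

- If some vertex has degree at least five, use (2), Lemma 1, and $1.36^{-1}+1.36^{-5}<1$.
- If $F=K_5$, use $3<1.36^4$.
- Otherwise, $s(F)\le2\alpha(F)$ by Brooks' theorem. Since $\tau=s+\alpha$, the result follows from (10), $A_4\ge1.36$, and $A_4^2B_4<1.36^3$.

The proof that $T(F)\le1.27^{|F|}$ has the same form.

- If some vertex has degree at least six, use (2) and $1.27^{-1}+1.27^{-7}<1$.
- If $F=K_6$, use $4<1.27^6$.
- Otherwise, $s(F)\le3\alpha(F)$. Since $|F|=s+2\alpha$, the result follows from (10), $A_5\ge1.27$, and $A_5^3B_5<1.27^5$.

Lemma 2 completes the proof. □

### 5.3 Arbitrary branching

The upper bounds above depend on choosing the tree well. Algorithm 1 of [14] allows any unprocessed node, any optimal extreme point, and any fractional variable to be selected, and it starts without an incumbent. We adapt the lollipop example of [14] to show that, in this setting, neither relaxation improves the base $\varphi$.

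**Proposition 4** *For $K\in\{\mathrm{OC},\mathrm{TH}\}$, Algorithm 1 of [14] can visit $\Omega(\varphi^n)$ nodes on the undecomposed model.*

*Proof* Let $Q=K_4$ for OC and $Q=C_5$ for TH, and name one of its vertices $0$. We first show that each of the objectives $x(Q)$ and $x(Q-0)$ has an optimal extreme point in $K(Q)$ with $0<x_0<1$. For OC, the all-$1/3$ point works for both.

For TH, an integral value of $x_0$ implies $x(Q)\le2<\sqrt5$, which handles the first objective. The second objective is at most $2$, and it is at most $1$ when $x_0=1$. Take $h=(1,1,1)/\sqrt3$, and assign the following vectors around the pentagon, starting at $0$:
$$\frac{(1,-1,1)}{3\sqrt3},\quad\frac{(1,1,0)}{\sqrt3},\quad\frac{(0,0,1)}{\sqrt3},\quad\frac{(1,0,0)}{\sqrt3},\quad\frac{(0,1,1)}{\sqrt3}.$$
This configuration is known from quantum contextuality [4]. It gives $x(Q-0)=2$ and $x_0=1/9$. Hence some extreme point of the optimal face has $0<x_0<1$.

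Form $Q_p$ by attaching the path $(0,1,\dots,p)$ to $Q$. Every point of $K(Q)$ extends to $K(Q_p)$ by setting $x_i=1-x_{i-1}$. For OC, the path creates no new cycles. For TH, use $f_i=h-f_{i-1}$. These extensions form the face on which all path inequalities are tight, so extreme points extend to extreme points.

The edge inequalities bound the objective by $x(Q)+p/2$ when $p$ is even, and by $x(Q-0)+(p+1)/2$ when $p$ is odd. Extensions attain these bounds. Thus $K(Q_p)$ has an optimal extreme point with $x_p$ fractional.

For $p\ge2$, branching on $x_p$ leaves the relaxations of $Q_{p-1}$ and $Q_{p-2}$, by (P1)–(P3). Process all nodes with $p\ge2$ first, so that no incumbent is found in the meantime. The number of nodes obeys the Fibonacci recurrence. Taking $G=\overline{Q_p}$ gives $\Omega(\varphi^n)$ nodes. □

## 6 Conclusion and Future Research

For variable branching, odd-cycle inequalities bring the worst-case size of the smallest tree for the conflict-Balas model to exactly $\Theta(4^{d/6}n)$ and $\Theta(4^{g/5}n)$. The theta relaxation also improves on the guarantees of [14] when the tree is chosen well. However, no variable selection rule can bring its bases below $9^{1/13}$ and $9^{1/9}$.

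Our trees are built from critical subgraphs, which we do not know how to find efficiently, and they may branch on integral variables. It remains open whether an efficient rule that branches only on fractional variables attains Theorem 1.

The exact bases for theta also remain open. In particular, is there a graph $R$ with $L_{\mathrm{TH}}(R)^{1/\tau(R)}>9^{1/9}$? Finally, our hard instances have many interchangeable blocks. It would be interesting to know whether the same lower bounds survive when a solver may exploit components and symmetry.
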